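\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\range}{range}

\title{\LARGE \bf Modal Barriers to Network Controllability:\\ A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of identical multi-input multi-output linear subsystems are considered, in which couplings and external inputs act through a common input matrix. Xue and Roy proved that such a network is controllable if: 1) its global model is controllable, 2) it has no network-invariant modes, and 3) its network matrix is diagonalizable. We prove this theorem in a few lines, by comparing the dimensions of three nested subspaces. The proof uses only the Kalman and Hautus tests, and does not need the third assumption. A second dimension count gives their lower bounds on the number of actuated subsystems when a network-invariant mode is present, also without diagonalizability.
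\end{abstract}

\section{Introduction}

Identical linear subsystems joined by linear couplings are a standard model for synchronization \cite{wuchua} and for multi-agent coordination \cite{olfati}. When only some subsystems are actuated, one would like to decide controllability from two small tests: one on the subsystem, and one on the global model formed by the coupling weights and actuation locations. Single-input single-output subsystems were treated by Hara, Hayakawa and Sugata \cite{hara}. For multi-input multi-output (MIMO) subsystems, several necessary and sufficient conditions are available, for both identical \cite{wang,xuecdc,hao} and heterogeneous \cite{fuhrmann,trumpf} subsystems. In the MIMO case, however, a controllable and observable subsystem and a controllable global model may still combine into an uncontrollable network.

Xue and Roy \cite{xueroy} identified the obstruction, for networks whose couplings and inputs share an input matrix and whose network matrix is diagonalizable. It lies in the {\em network-invariant modes}, which are the subsystem eigenvalues that persist under every scalar output feedback. Their main theorem \cite[Theorem 2]{xueroy} states that, when there are no such modes, controllability of the global model implies controllability of the network. A companion result \cite[Theorem 1]{xueroy} bounds from below the actuation needed when there is one. Zhang, Xia and Zhai \cite[Theorem 2]{zhang} later obtained controllability of input-reachable networks under the same subsystem hypothesis and without diagonalizability, but for generic Laplacian weights rather than a given network matrix.

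The aim of this note is to simplify the proof of the main theorem. The argument in \cite{xueroy}, which is the only earlier proof known to us, has three stages: 1) the network matrix is diagonalized, and controllability is expressed through Kronecker products of global and subsystem eigenvectors; 2) the input projections of the subsystem eigenvectors for a common eigenvalue are shown to be independent, by turning any dependence into a rational family of eigenvectors of a matrix pencil; and 3) these two facts are combined. Our proof needs neither the decomposition nor the independence lemma. We write a vector that fails the Hautus test as a matrix, and find by comparing dimensions that its columns fail the Kalman test for the global model. The proof is valid for every network matrix.

The tools are classical. The matrix form of the Hautus test is taken from Wang, Chen, Wang and Tang \cite{wang}. Shifting a regular pencil to a point where it is invertible is a standard device, as is reading an invariant subspace off a homogeneous Sylvester equation (see \cite{gantmacher} for both subjects). Our contribution is to notice that one dimension count then proves the theorem.

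Section II gives the model, and Section III the controllability tests. Section IV treats the two types of modes. The main proof is in Section IV-B, and does not depend on Section IV-A. Numbered results of \cite{xueroy}, and comparisons with its proofs, refer to the arXiv version.

\section{Model}

We use the model and terminology of \cite{xueroy}. There are $N$ subsystems with states ${\bf x}_i\in\mathbb{R}^n$, of which $M$ are actuated. The stacked state of the {\em linearly-coupled network} obeys
\begin{equation}\label{full}
\dot{\bf x}=(I_N\otimes A+G\otimes BC){\bf x}+(S\otimes B){\bf u}.
\end{equation}
The matrices $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $C\in\mathbb{R}^{m\times n}$ form the {\em subsystem model}. The {\em network matrix} $G=[g_{ij}]\in\mathbb{R}^{N\times N}$ is arbitrary. The columns of $S\in\mathbb{R}^{N\times M}$ are the standard basis vectors of the actuated subsystems, and $(G,S)$ is the {\em global model}.

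The digraph $\Gamma$ has one vertex for each subsystem, with an edge from $j$ to $i\neq j$ whenever $g_{ij}\neq0$. All subspaces below are complex, $\range(\cdot)$ denotes the column space, and transposes are taken without conjugation.

\section{Spectral Tests for Controllability}

A number $\mu\in\mathbb{C}$ is an {\em uncontrollable mode} of a pair $(F,H)$ if ${\bf z}^TF=\mu{\bf z}^T$ and ${\bf z}^TH=0$ for some complex ${\bf z}\neq0$. Each of the following standard conditions is equivalent to controllability of $(F,H)$ \cite{hautus,kailath}:
\begin{itemize}
\item {\em Kalman test:} if a complex vector ${\bf z}$ satisfies $H^T(F^T)^k{\bf z}=0$ for all $k\ge0$, then ${\bf z}=0$.
\item {\em Hautus test:} the pair has no uncontrollable mode.
\end{itemize}
For the network, it is convenient to write the vector ${\bf z}$ of the Hautus test as a matrix, following \cite{wang}:

\begin{lemma}\label{lem:matrix}
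The number $\mu$ is an uncontrollable mode of \eqref{full} if and only if some nonzero $W\in\mathbb{C}^{N\times n}$ satisfies
\begin{align}
W(\mu I-A)&=G^TWBC, \label{eq:eig}\\
S^TWB&=0. \label{eq:in}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write ${\bf z}^T=[{\bf w}_1^T\ \cdots\ {\bf w}_N^T]$ with ${\bf w}_i\in\mathbb{C}^n$, and let $W$ have rows ${\bf w}_i^T$. Block $j$ of the eigenvector equation is
\begin{equation}\label{eq:row}
{\bf w}_j^T(\mu I-A)=\sum_{i=1}^N g_{ij}{\bf w}_i^TBC,
\end{equation}
which is row $j$ of \eqref{eq:eig}. Likewise, the blocks of ${\bf z}^T(S\otimes B)$ are the rows of $S^TWB$.
\end{IEEEproof}

\section{The Dichotomy of Modes}

The following classification is due to Xue and Roy.

\begin{definition}
A number $\mu\in\mathbb{C}$ is a {\em network-invariant mode} if $\mu I-A-\lambda BC$ is singular for every $\lambda\in\mathbb{C}$. The other eigenvalues of \eqref{full} are {\em special-repeat modes}.
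\end{definition}

We take the two types in turn.

\subsection{Network-Invariant Modes}

Let $\mu$ be a network-invariant mode. For each $\lambda\in\mathbb{C}$, choose any left eigenvector ${\bf w}(\lambda)^T$ of $A+\lambda BC$ for the eigenvalue $\mu$. Let ${\cal P}\subseteq\mathbb{C}^{1\times m}$ be a subspace that contains all of the rows ${\bf w}(\lambda)^TB$, and put $r=\dim{\cal P}$. One can always take $r=m$. For the modes called {\em projection-fixed} in \cite{xueroy}, these rows are multiples of a single row, and one can take $r=1$.

\begin{theorem}\label{th:invariant}
Suppose that the network \eqref{full} is controllable and has a network-invariant mode $\mu$, with $r$ as above. Let ${\cal T}$ be a set of $\widehat N$ vertices of $\Gamma$, of which $\widehat M$ are actuated and $b$ are unactuated but receive an edge from outside ${\cal T}$. Then
\[
\widehat N\le r(\widehat M+b).
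\]
In particular, $\widehat M\ge\lceil\widehat N/m\rceil-b$.
\end{theorem}

\begin{IEEEproof}
Let ${\cal Y}$ be the space of complex $\widehat N\times n$ matrices $Y$, with rows indexed by ${\cal T}$, for which every row of $YB$ lies in ${\cal P}$. For $X\in\mathbb{C}^{\widehat N\times\widehat N}$, define a linear map on ${\cal Y}$ by
\[
L_X(Y)=Y(\mu I-A)-XYBC.
\]
If $X$ has a basis of eigenvectors ${\bf v}_i$, with eigenvalues $\lambda_i$, then $\ker L_X$ contains the $\widehat N$ independent matrices ${\bf v}_i{\bf w}(\lambda_i)^T$. Such $X$ are dense. The condition $\dim\ker L_X\ge\widehat N$ is closed, since it amounts to the vanishing of minors of $L_X$. It therefore holds for every $X$. We take $X=\widehat G^T$, where $\widehat G$ is the principal submatrix of $G$ indexed by ${\cal T}$.

Let ${\cal D}$ consist of the $\widehat M+b$ vertices of ${\cal T}$ that are actuated or receive an edge from outside ${\cal T}$. Asking that the rows of $YB$ indexed by ${\cal D}$ vanish imposes at most $r(\widehat M+b)$ linear conditions on $Y\in{\cal Y}$. If this number is less than $\widehat N$, some nonzero $Y\in\ker L_X$ meets them all. Extend $Y$ by zero rows to an $N\times n$ matrix $W$. Then \eqref{eq:in} holds, and \eqref{eq:row} holds for $j\in{\cal T}$. For $j\notin{\cal T}$, both sides of \eqref{eq:row} are zero, because any $i\in{\cal T}$ with $g_{ij}\neq0$ belongs to ${\cal D}$. By Lemma \ref{lem:matrix}, this contradicts controllability.
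\end{IEEEproof}

The case $r=m$ gives \cite[Theorem 1]{xueroy}. When ${\cal T}$ is the whole network, the bound reads $N\le rM$, so a projection-fixed mode forces $M=N$, as in \cite[Lemma 6]{xueroy}.

{\em Remark:} The proof of \cite[Theorem 1]{xueroy} applies to $\widehat G$ a bound that was established for diagonalizable matrices. Yet $\widehat G$ can be defective when $G$ is diagonalizable: take the adjacency matrix of a directed three-cycle, and let ${\cal T}$ be two of its vertices. The density step above covers this case.

\subsection{Special-Repeat Modes}

We now come to the main theorem, which we state for each mode separately.

\begin{theorem}\label{th:main}
Suppose that the global model $(G,S)$ is controllable. Then every uncontrollable mode of the network \eqref{full} is network-invariant. In particular, if there are no network-invariant modes, the network is controllable.
\end{theorem}

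\begin{IEEEproof}
Suppose that $\mu$ is not network-invariant, and choose $h\in\mathbb{C}$ such that $\mu I-A-hBC$ is invertible. Let $W$ satisfy \eqref{eq:eig} and \eqref{eq:in}; we must show that $W=0$. Subtracting $hWBC$ from both sides of \eqref{eq:eig} and solving for $W$ gives
\[
W=(G^T-hI)\,WB\,C(\mu I-A-hBC)^{-1}.
\]
Hence the subspace ${\cal V}=\range(WB)$ satisfies
\begin{equation}\label{eq:chain}
{\cal V}\ \subseteq\ \range(W)\ \subseteq\ (G^T-hI){\cal V}.
\end{equation}
A linear map cannot increase dimension, so the three subspaces are equal. In particular $G^T{\cal V}\subseteq{\cal V}$. Since $S^T{\cal V}=\{0\}$ by \eqref{eq:in}, we have $S^T(G^T)^k{\cal V}=\{0\}$ for all $k\ge0$. The Kalman test for $(G,S)$ now gives $\range(W)={\cal V}=\{0\}$.
\end{IEEEproof}

For diagonalizable $G$, the last assertion of Theorem \ref{th:main} is \cite[Theorem 2]{xueroy}. The next example uses a subsystem from that paper with a defective network matrix.

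\begin{example}
Consider a directed chain of $N\ge2$ subsystems, actuated at the first one. That is, $g_{i+1,i}=1$ for $i<N$, all other entries of $G$ are zero, and $S={\bf e}_1$. The global model is controllable, and $G$ has a single Jordan block. As in \cite[Example 2]{xueroy} and the remark after it, let
\[
A=\begin{bmatrix}0&0&1\\0&0&1\\1&-1&1\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&\beta\\0&0\end{bmatrix},\quad
C=\begin{bmatrix}I_2&0\end{bmatrix}.
\]
The determinant of $\mu I-A-\lambda BC$ is
\[
(\mu-1)(\mu-\lambda)(\mu-\beta\lambda)+(\beta-1)\lambda .
\]
For $\beta=2$, this is a nonzero polynomial in $\lambda$ for every $\mu$, so the chain is controllable by Theorem \ref{th:main}. For $\beta=1$, the mode $\mu=1$ is network-invariant, with ${\bf w}(\lambda)^T=[1,\,-1,\,1-\lambda]$ and ${\bf w}(\lambda)^TB=[1,\,-1]$. By Theorem \ref{th:invariant} with $r=1$, controllability would then require actuating all $N$ subsystems.
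\end{example}

\subsection{Discussion}

We close with three observations on the main proof.
\begin{itemize}
\item The two equalities forced in \eqref{eq:chain} do different jobs. The equality $\range(WB)=\range(W)$ shows that multiplication by $B$ loses no rank, and takes the place of the independence lemma \cite[Lemma 8]{xueroy}. The equality ${\cal V}=(G^T-hI){\cal V}$ supplies an invariant subspace of $G^T$, and takes the place of the eigenvector criterion \cite[Lemma 2]{xueroy}. Multiplicities and Jordan structure never enter.
\item The common input matrix is used only in the second inclusion of \eqref{eq:chain}. With a general coupling matrix $D$ in place of $BC$, the last subspace would be $(G^T-hI)\range(WD)$, whose dimension may exceed that of ${\cal V}$. The theorem is known to fail for such couplings \cite[Section IV-B]{xueroy}.
\item Controllability of the global model is known to be necessary \cite{wang}. Indeed, if $G^T{\bf v}=\lambda{\bf v}$ and $S^T{\bf v}=0$ with ${\bf v}\neq0$, and ${\bf w}^T$ is a left eigenvector of $A+\lambda BC$ with eigenvalue $\mu$, then $W={\bf v}{\bf w}^T$ satisfies \eqref{eq:eig} and \eqref{eq:in}. Thus, for every $G$, a network \eqref{full} without network-invariant modes is controllable exactly when $(G,S)$ is.
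\end{itemize}

\end{document}
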